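# Fundamental Limits of Pilot Design and Channel Estimation in Dense Cloud RAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The downlink pilots of a cloud radio access network (CRAN) must serve a user wherever it is located. This paper determines, to within 0.8% for every path loss exponent $2<\alpha\le 6$, the asymptotic minimum pilot length needed to estimate the channels of the nearby radio heads accurately in a large interference-limited network. The minimum is over all pilot sequences, orthogonal or not, all power allocations and all estimators. The converse holds even if the user knows its position. It is nearly attained by hexagonal pilot reuse together with a bounded number of position-coded symbols, which need no oracle and no overhead that grows with the network. For $\alpha=4$, estimating $s$ channels with small relative error $\varepsilon$ takes between $0.762\,s/\sqrt\varepsilon$ and $0.766\,s/\sqrt\varepsilon$ symbols. An exact critical exponent is also found: $N_p$ pilot symbols can narrow the strongest radio head down to a list of bounded size if and only if $N_p>\alpha/(\alpha-2)$.

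## I. Introduction

A CRAN serves its users through many remote radio heads (RRHs) controlled by one processor. Joint processing needs channel estimates, and a large network cannot give every RRH an orthogonal pilot. Pilots must therefore be shared or non-orthogonal, and one set of pilots has to serve a user equipment (UE) at any position. The resulting contamination determines the training overhead.

Many designs have been proposed. They include ignoring distant RRHs [2], coloring an interference graph [3], reusing pilots in a hexagonal pattern [4], and optimizing pilots and powers numerically [5], [6]. Stefanatos and Wunder [1] analyzed Gaussian pilots with an oracle that reveals the strongest RRHs. Their error bound does not depend on the network size and diverges as $\alpha\to2$. They suggested that no other approach escapes this degradation.

These works do not say how far any scheme is from the best one. The closest converse results known to the author are the Welch bound [7] and its multi-cell extensions (see [8] and its references). Those bounds constrain the Gram matrix of the pilots, and hence receivers that correlate with the desired pilot. Such receivers are suboptimal for non-orthogonal pilots [6]. A converse based on one UE position does not help either, because pilots tailored to that position can remove all contamination from its nearest $N_p$ channels.

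In this paper, a converse is proved for arbitrary pilots and estimators by using all UE positions at once. The path loss is written as a mixture of local windows, in the manner of [10], [11]. The dimension constraint known from CDMA [9] is then imposed in every window. An explicit oracle-free scheme comes within 0.8% of the resulting bound on pilot length. The remaining gap is closed for correlation receivers, using a recent result on the hexagonal lattice [15], but not for general estimators. Finally, the path loss exponents for which a given pilot length can single out the relevant RRHs are determined exactly.

*Notation:* $(x)_+=\max(x,0)$, $\mathbb I(\cdot)$ is the indicator function, $\|\cdot\|$ is the Euclidean norm, and $B(u,r)$ is a closed disc. Throughout, $\beta\triangleq\alpha/2>1$.

## II. System Model and Performance Metrics

The RRH positions $\Phi=\{x_1,\dots,x_N\}$ and the UE position $u$ are independent and uniform in a square $\mathcal A$ of area $N/\lambda$. With $r_j\triangleq\|x_j-u\|$, the UE observes

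$$\mathbf y=\sum_j h_j\mathbf p_j+\mathbf w=\mathbf P\mathbf h+\mathbf w\in\mathbb C^{N_p},\qquad h_j=c_jr_j^{-\alpha/2}.$$

The $c_j$ are i.i.d. $\mathcal{CN}(0,1)$, the noise is $\mathcal{CN}(0,\sigma_w^2\mathbf I)$, and $\|\mathbf p_j\|^2\le N_p$. Unless stated otherwise, $\sigma_w^2=0$, so the power constraint can be met by scaling $\mathbf P$.

A *pilot design* chooses $\mathbf P$ as a possibly random function of $\Phi$, independently of $u$ and the fading. Every estimator knows the deployment, that is, $\Phi$ and $\mathbf P$. It is *oracle-free* if it otherwise sees only $\mathbf y$, and *position-aware* if it also knows $u$.

For a radius $\rho$, let $\mathcal S\triangleq\{j:r_j\le\rho\}$. Away from the boundary, its mean size is $s\triangleq\pi\lambda\rho^2$. The metrics are

$$\mathsf{MSE}_{\rm av}\triangleq\frac1s\,\mathbb E\|\mathbf h_{\mathcal S}-\hat{\mathbf h}_{\mathcal S}\|^2,\qquad \mathsf{MSE}_{\rm tot}\triangleq\mathbb E\|\mathbf h-\hat{\mathbf h}\|^2 .$$

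These follow [1], except that $\mathcal S$ is selected by mean channel power, as in [2], rather than by instantaneous power. The limit $N\to\infty$ is always taken first. Define

$$\tau\triangleq s/N_p,\qquad \epsilon_p\triangleq(\pi\lambda/N_p)^\beta,\qquad g(x)\triangleq(\pi\|x\|^2)^{-\beta}.$$

Let $\Lambda$ be the hexagonal lattice of unit density. Ideal hexagonal reuse has $\mathsf{MSE}_{\rm av}=\kappa_{\rm hex}(\tau)\,\epsilon_p$, where

$$\kappa_{\rm hex}(\tau)\triangleq\frac1\tau\int_{\pi\|v\|^2\le\tau}\ \sum_{\omega\in\Lambda\setminus0}g(\omega-v)\,dv,\qquad \kappa_{\rm hex}\triangleq\kappa_{\rm hex}(0)=\sum_{\omega\in\Lambda\setminus 0}g(\omega).$$

## III. Mean Squared Error Performance Limits

For weights $q=(q_1,\dots,q_N)\ge0$, let $\boldsymbol\Pi$ be the orthogonal projector onto the range of ${\rm diag}(q)^{1/2}\mathbf P^H$. The *leverage* of RRH $j$ is $\ell_j(q)\triangleq\boldsymbol\Pi_{jj}\in[0,1]$. The following facts are standard.

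**Lemma 1.** *The leverages satisfy $\sum_j\ell_j(q)\le N_p$. If $q_j>0$, then*

$$\frac{q_j}{\ell_j(q)}=\inf_{\boldsymbol\phi:\ \mathbf p_j^H\boldsymbol\phi=1}\ \sum_iq_i|\mathbf p_i^H\boldsymbol\phi|^2 .\tag{1}$$

*If the $h_i\sim\mathcal{CN}(0,q_i)$ are independent, the minimum mean squared error of $h_j$ given $\mathbf{Ph}$ is $q_j(1-\ell_j(q))$.*

*Proof.* The trace of $\boldsymbol\Pi$ is its rank. Its $j$-th diagonal entry is the largest value of $|z_j|^2/\|\mathbf z\|^2$ over its range, which gives (1). Finally, write $\mathbf h={\rm diag}(q)^{1/2}\mathbf c$. Observing $\mathbf{Ph}$ is equivalent to observing $\boldsymbol\Pi\mathbf c$, so the error covariance of $\mathbf c$ is $\mathbf I-\boldsymbol\Pi$. ∎

The converse uses the window

$$a(z)\triangleq(1-\pi\|z\|^2)_+^2,\qquad F\triangleq a*a,\qquad V(\beta)\triangleq\int_{\mathbb R^2}F(z)(\pi\|z\|^2)^{\beta-1}dz .$$

For a compactly supported function $b\ge0$ and $m>0$, define the water-filling value

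$$W(b,m)\triangleq\sup_{\mu\ge0}\Big\{\int_{\mathbb R^2}\big[\mu^2-(\mu-b(z))_+^2\big]dz-\mu^2m\Big\}\ge0 .$$

For $0\le\ell\le1$ one has $b^2(1/\ell-1)+\mu^2\ell\ge\mu^2-(\mu-b)_+^2$. This is the arithmetic–geometric mean inequality when $b\le\mu$, and it follows from $1/\ell-1\ge1-\ell$ when $b>\mu$. Hence

$$\int b^2(1/\ell-1)\,dz\ge W(b,m)\quad\text{whenever }0\le\ell(z)\le1,\ \int\ell\,dz\le m .\tag{2}$$

Finally, for any $v$ with $\pi\|v\|^2=t$, put

$$J(t)\triangleq\frac1{V(\beta)}\int_0^\infty W(b_{m,v},m)\,m^{\beta-1}dm,\qquad b_{m,v}(z)\triangleq\sqrt{a(z)\,a(z+\sqrt m\,v)} .$$

**Theorem 2 (converse).** *For all $\alpha>2$, $N_p\ge1$ and $s>0$, every pilot design and every position-aware estimator satisfy*

$$\liminf_{N\to\infty}\mathsf{MSE}_{\rm av}\ \ge\ \frac{\epsilon_p}{\tau}\int_0^\tau\frac{dt}{t^\beta+1/J(t)} .\tag{3}$$

*As $\tau\to0$, the right side is at least $(\kappa_{\rm lb}-o(1))\,\epsilon_p$, where $\kappa_{\rm lb}\triangleq J(0)$.*

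*Proof.* Measure lengths in units of $\sqrt{N_p/\lambda}$ and powers in units of $\epsilon_p$. Then $|\mathcal A|=N/N_p$, $\pi\rho^2=\tau$, and $h_i$ has variance $g(x_i-u)$. Fix $\Phi$, $\mathbf P$ and an offset $v\ne0$. Let $\ell_j^{\star}$ be the leverage of RRH $j$ under the channel variances of a UE at $x_j+v$. By Lemma 1, this UE estimates $h_j$ with error at least $g(v)(1-\ell_j^\star)$.

*Step 1: decomposition into windows.* A change of variables gives $\int_0^\infty F(\sqrt m\,x)m^{\beta-1}dm=V(\beta)g(x)$. Therefore

$$g(x_i-u)=\frac1{V(\beta)}\int_0^\infty\!\!\int_{\mathbb R^2}a\big(\sqrt m(u-x_0)\big)\,a\big(\sqrt m(x_i-x_0)\big)\,dx_0\,m^\beta dm .\tag{4}$$

Let $\ell_j^{x_0,m}$ be the leverages under the weights $q_i=a(\sqrt m(x_i-x_0))$. These weights do not involve the UE. Substitute $z=\sqrt m(x_j-x_0)$ and write $\ell_j(z,m)$ for $\ell_j^{x_0,m}$.

Insert (4) into (1) with $u=x_j+v$, and move the infimum inside the integral. This gives

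$$\frac{g(v)}{\ell_j^\star}\ge\int\frac{d\nu}{\ell_j(z,m)},\qquad d\nu\triangleq\frac{b_{m,v}(z)^2\,m^{\beta-1}}{V(\beta)}\,dz\,dm .\tag{5}$$

The measure $\nu$ has mass $g(v)$ and is the same for every $j$.

*Step 2: averaging over RRHs.* Inequality (5) bounds $\ell_j^\star$ by a weighted harmonic mean of $\ell_j(\cdot,\cdot)$. The harmonic mean is concave. With $\bar\ell\triangleq N^{-1}\sum_j\ell_j$, it follows that

$$\frac1N\sum_j\ell_j^\star\le\frac{g(v)}{g(v)+\int(1/\bar\ell-1)\,d\nu}.\tag{6}$$

*Step 3: the dimension constraint.* A window is empty unless its center lies within $(\pi m)^{-1/2}$ of $\mathcal A$. Lemma 1 therefore gives

$$\int\bar\ell(z,m)\,dz=\frac mN\int\sum_j\ell_j^{x_0,m}dx_0\le m\,\frac{|\mathcal A+B(0,(\pi m)^{-1/2})|}{|\mathcal A|}\triangleq m_N .$$

By (2), the integral in (6) is at least

$$J_N(t)\triangleq V(\beta)^{-1}\int_0^\infty W(b_{m,v},m_N)\,m^{\beta-1}dm,\qquad t=\pi\|v\|^2 .$$

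This quantity does not depend on $\Phi$ or $\mathbf P$. Since $g(v)=t^{-\beta}$,

$$\frac1N\sum_jg(v)(1-\ell_j^\star)\ge\frac1{t^\beta+1/J_N(t)} .\tag{7}$$

*Step 4: limits.* For each $m$, $m_N\to m$. The map $(v,m')\mapsto W(b_{m,v},m')$ is a supremum of continuous functions, so it is lower semicontinuous. Fatou's lemma gives $\liminf_N J_N(t)\ge J(t)$ and $\liminf_{t\to0}J(t)\ge J(0)$.

By its definition,

$$\mathsf{MSE}_{\rm av}\ge\frac1\tau\int_{\pi\|v\|^2\le\tau}\mathbb E\Big[\frac1N\sum_j\mathbb I(x_j+v\in\mathcal A)\,g(v)(1-\ell_j^\star)\Big]dv .$$

For fixed $v$, dropping the indicator changes the expectation by $o(1)g(v)$. Inequality (7) and Fatou's lemma in $v$ give (3). ∎

The next result shows that the performance of ideal hexagonal reuse is attainable on a random layout, by a UE that does not know which RRHs it hears.

**Theorem 3 (achievability).** *Let $\alpha>2$, and let $N_p\to\infty$ with $s\ge1$ and $s/N_p\to\tau\in[0,\pi/(2\sqrt3))$. There are a pilot design and an oracle-free estimator for which*

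$$\limsup_{N\to\infty}\mathsf{MSE}_{\rm av}\le(\kappa_{\rm hex}(\tau)+o(1))\,\epsilon_p,\qquad\limsup_{N\to\infty}\mathsf{MSE}_{\rm tot}=O(N_p\epsilon_p).$$

*Both bounds also hold conditionally on $u$, uniformly over $\mathcal A$.*

*Proof.* See Appendix A. ∎

**Proposition 4.** *The constant of Theorem 2 is $\kappa_{\rm lb}=U(\beta)/V(\beta)$, where*

$$U(\beta)=3^{-\beta}\Big(\frac1{3(\beta-1)}-\frac1{5\beta}\Big)+\frac4{45}\int_0^1x^5\Big(1-\frac{2x}3\Big)^{\beta-1}dx,\qquad V(\beta)=\frac{4\,\Gamma(\beta)\,\Gamma(2\beta+5)}{\Gamma(\beta+3)^2\,\Gamma(\beta+6)} .$$

*The ratio $(\kappa_{\rm hex}/\kappa_{\rm lb})^{2/\alpha}$ is at most $1.0044$ for $2<\alpha\le4$ and at most $1.008$ for $2<\alpha\le6$. Both constants equal $2/(\alpha-2)+O(1)$ as $\alpha\downarrow2$.*

*Proof.* See Appendix B. ∎

Let $N_p^*(s,\varepsilon)$ be the smallest pilot length for which some design and estimator achieve $\limsup_N\mathsf{MSE}_{\rm av}\le\varepsilon\rho^{-\alpha}$. Thus $\varepsilon$ is the error relative to the mean power of a link at the edge of $\mathcal S$.

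**Corollary 5 (minimum training overhead).** *Fix $\alpha>2$ and $s\ge1$. For oracle-free and position-aware estimators alike, as $\varepsilon\to0$,*

$$\big(\kappa_{\rm lb}^{2/\alpha}-o(1)\big)\,s\,\varepsilon^{-2/\alpha}\le N_p^*(s,\varepsilon)\le\big(\kappa_{\rm hex}^{2/\alpha}+o(1)\big)\,s\,\varepsilon^{-2/\alpha}.$$

*For $2<\alpha\le6$, the two coefficients differ by at most $0.8\%$.*

*Proof.* Since $\epsilon_p=\tau^\beta\rho^{-\alpha}$, the upper bound follows from Theorem 3. For the lower bound, fix $\eta\in(0,1)$. Any design of length at most $(1-\eta)s(\kappa_{\rm lb}/\varepsilon)^{1/\beta}$ can be padded with zeros to the integer part of that length. Then $\tau\to0$, and Theorem 2 shows that the error exceeds the target for small $\varepsilon$. ∎

Several remarks follow from these results.

- As $\alpha\downarrow2$, the number of accurately estimated channels per pilot symbol vanishes linearly in $\alpha-2$, for every design. This is a precise form of the suggestion in [1]. For each fixed $\alpha>2$, however, the overhead need not grow with $N$.
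- Both errors in Theorem 3 have the orders in $N_p$ that [1] obtains with an oracle. The order of $\mathsf{MSE}_{\rm tot}$ is optimal, since by Lemma 1 this error is at least the mean power of all but the $N_p$ nearest RRHs.
- Theorem 2 holds for any layout with $o(N)$ RRHs within $\rho$ of the boundary. On a hexagonal layout, classical reuse with $N_p=3,4,7,\dots$ attains $\kappa_{\rm hex}(\tau)\epsilon_p$ at a position-aware UE. Its near-optimality on short links therefore does not require long pilots.
- With noise, the quadratic form in (1) gains the term $\sigma_w^2\|\boldsymbol\phi\|^2\ge\sigma_w^2/N_p$. The same proof gives (3) with $J+\sigma_w^2/(N_p\epsilon_p)$ in place of $J$. Reuse at a position-aware UE incurs exactly the same additive term.

For the *correlation estimator* $\hat h_j=\mathbf p_j^H\mathbf y/\|\mathbf p_j\|^2$, the gap can be closed. This uses the planar case of the Cohn–Kumar conjecture [13], established with computer assistance in the preprints [15]. No other result of this paper depends on it.

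*Sharp planar bound* [15]. For every $\chi>0$ there is a real, even, continuous, integrable function $f$ on $\mathbb R^2$ with $\hat f\ge0$, with $f(x)\le e^{-\chi\|x\|^2}$ for $x\neq0$, and with $\hat f(0)-f(0)=\sum_{\omega\in\Lambda\setminus0}e^{-\chi\|\omega\|^2}$.

**Proposition 6.** *For all $\alpha>2$, $N_p\ge1$ and $s>0$, every design with nonzero pilots satisfies $\liminf_N\mathsf{MSE}_{\rm av}\ge\kappa_{\rm hex}(\tau)\,\epsilon_p$ under the correlation estimator.*

*Proof.* The argument combines those of [7] and [14]. Use the units of Theorem 2, and keep only the $N'$ RRHs farther than $\rho$ from the boundary. Then $N'/N\to1$ in probability. Let

$$K_{ij}=\frac{|\mathbf p_i^H\mathbf p_j|^2}{\|\mathbf p_i\|^2\|\mathbf p_j\|^2},$$

and let $\bar g(x)$ be the average of $g(x-v)$ over $\|v\|\le\rho$. The ordered pair $(i,j)$ contributes $N^{-1}\bar g(x_i-x_j)K_{ij}\|\mathbf p_i\|^2/\|\mathbf p_j\|^2$ to the error. Pairing it with $(j,i)$ gives

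$$\mathsf{MSE}_{\rm av}\ge N^{-1}\,\mathbb E\sum_{i\ne j}\bar g(x_i-x_j)K_{ij}.$$

The binomial series yields

$$\bar g(x)=\sum_{n\ge0}\binom{\beta+n-1}{n}^2\frac{\tau^n}{n+1}\,(\pi\|x\|^2)^{-\beta-n},$$

where both sides are infinite for $\|x\|\le\rho$. So $\bar g$ is a positive mixture of Gaussians. By Fatou's lemma, it suffices to treat one Gaussian, with its function $f$.

The matrix $(K_{ij}-1/N_p)$ is the Gram matrix of the matrices $\mathbf p_j\mathbf p_j^H/\|\mathbf p_j\|^2-\mathbf I/N_p$. Since $f$ is positive definite, the Schur product theorem gives

$$\sum_{i\ne j}e^{-\chi\|x_i-x_j\|^2}K_{ij}\ge\frac1{N_p}\sum_{i,j}f(x_i-x_j)-N'f(0).$$

Apply the Cauchy–Schwarz inequality for the kernel $f$ to $\sum_j\delta_{x_j}$ and to Lebesgue measure on $\mathcal A+B(0,N^{1/4})$. This gives $\sum_{i,j}f(x_i-x_j)\ge N'^2(\hat f(0)-o(1))/|\mathcal A|$. Since $|\mathcal A|=N/N_p$, the lower bound per RRH tends to $\hat f(0)-f(0)$, which is the lattice sum. ∎

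It remains to ask how short a pilot can be before an oracle-free UE cannot even tell which RRHs matter. Let $P_N(k)$ be the largest probability, over all designs of length $N_p$ and all oracle-free rules, that a list of $k$ RRHs contains the one with the largest $|h_j|$.

**Theorem 7 (critical path loss exponent).** *If $N_p\le\alpha/(\alpha-2)$, then $\lim_NP_N(k)=0$ for every $k$. If $N_p>\alpha/(\alpha-2)$, then $\lim_{k\to\infty}\liminf_NP_N(k)=1$.*

*Proof.* See Appendix C. ∎

*Remark:* The constructions in Theorems 3 and 7 convey position through signal values whose required precision grows with the network. They are results for the interference-limited model and are not claimed for fixed $\sigma_w^2>0$.

## IV. Numerical Results

*1) Distance between the bounds:* The table evaluates the closed forms above.

| $\alpha$ | $\kappa_{\rm lb}$ | $\kappa_{\rm hex}$ | MSE gap | Pilot length gap |
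|---|---|---|---|---|
| 3 | 1.591 | 1.597 | 0.02 dB | 0.2% |
| 4 | $61/105\approx0.581$ | 0.586 | 0.04 dB | 0.4% |
| 5 | 0.266 | 0.270 | 0.07 dB | 0.6% |
| 6 | $74/567\approx0.131$ | 0.134 | 0.10 dB | 0.8% |

*2) Comparison with the oracle estimator:* At $\alpha=4$, the optimized expression in [1] is asymptotic to $\pi\epsilon_p$, with $s\sim N_p/2$. For the same $s$, Theorem 3 gives about $0.75\,\epsilon_p$. The two settings differ in how $\mathcal S$ is selected and in the use of the deployment map.

*3) Critical exponents:* By Theorem 7, pilots of length 2, 3 and 4 require $\alpha>4$, $\alpha>3$ and $\alpha>8/3$, respectively.

## V. Conclusion

For Rayleigh fading and $2<\alpha\le6$, the overhead of accurate channel estimation in a large interference-limited CRAN was determined to within 0.8%. Non-orthogonal sequences, power control, optimal estimation and knowledge of the UE position can together save no more than this over an oracle-free form of hexagonal reuse. It remains open whether hexagonal reuse is exactly optimal for general estimators. The optimal constants for $\mathsf{MSE}_{\rm tot}$, and for general estimators with $s$ comparable to $N_p$, are also open.

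## Appendix A: Proof of Theorem 3

Rescale so that $\lambda=1$, and fix $u\in\mathcal A$. Constants $C$ and all moment bounds below are uniform in $u$, in large $N_p$ and in large $N$.

**1) Position symbols.** Let $\theta=\min(1/2,(\alpha-2)/4)$ and $\gamma=2\theta/\alpha$. By Assouad's embedding theorem [12], there are an integer $d$ and a map $\mathbf f:\mathbb R^2\to\mathbb C^d$ with

$$C^{-1}\|x-x'\|^\theta\le\|\mathbf f(x)-\mathbf f(x')\|\le C\|x-x'\|^\theta .$$

Fix an integer $K>10/\gamma$. For $k=1,\dots,K$, RRH $j$ sends $\xi_{jk}(1,\mathbf f(x_j))$, where the $\xi_{jk}$ are i.i.d. $\mathcal{CN}(0,1)$. This takes $K(d+1)$ symbols, a number that depends only on $\alpha$. In block $k$, the UE receives $(y_k,\ y_k\mathbf f(u)+\mathbf z_k)$, where

$$y_k=\sum_jh_j\xi_{jk},\qquad\mathbf z_k=\sum_jh_j\xi_{jk}\big(\mathbf f(x_j)-\mathbf f(u)\big).$$

It selects the block with the largest $|y_k|$ and forms $\mathbf f(u)+\mathbf z_k/y_k$. It then chooses $\hat u\in\mathcal A$ so that $\mathbf f(\hat u)$ is closest to this vector.

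Let $\Delta=\|\hat u-u\|$ and $T=\sum_j|h_j|^2r_j^{2\theta}$. Given $\Phi$ and $\mathbf h$, each $\mathbf z_k$ is Gaussian with $\mathbb E\|\mathbf z_k\|^2\le CT$. Also, $\mathbb P(\max_k|y_k|^2\le x\|\mathbf h\|^2)\le x^K$. Hence

$$\Delta^{2\theta}\le QT/\|\mathbf h\|^2,$$

where, by Hölder's inequality, $Q$ has bounded moments of every order below $K$.

Put $Z=\sum_j|c_j|^2\min(1,r_j^{2\theta-\alpha})$ and $X=Z/\|\mathbf h\|^2$. Hölder's inequality on the terms with $r_j\le1$ gives $T\le Z+\|\mathbf h\|^{2(1-\gamma)}Z^\gamma$. Therefore

$$\Delta^{2\theta}\le Q(X+X^\gamma),\qquad\|\mathbf h\|^2\min(1,\Delta)^\alpha\le Z(1+2Q)^{1/\gamma}.$$

The second inequality follows from the first by treating $X\ge1$ and $X<1$ separately.

All moments of $Z$ are bounded because $\alpha-2\theta>2$. Let $r_{(k)}$ be the $k$-th smallest distance. For fixed $k$ it has bounded positive moments, and $\mathbb P(r_{(k)}\le r)\le(\pi r^2)^k/k!$. Moreover, $\|\mathbf h\|^2$ is at least $r_{(k)}^{-\alpha}$ times an independent Gamma$(k)$ variable. Taking $k$ large shows that all moments of $\|\mathbf h\|^{-2}$ are bounded. By the Cauchy–Schwarz inequality and the choice of $K$,

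$$\mathbb E\Delta^{5\alpha}\le C,\qquad\mathbb E\big(\|\mathbf h\|^2\min(1,\Delta)^\alpha\big)^4\le C.\tag{8}$$

**2) Reuse symbols.** Set

$$n=\lfloor N_p^{1/4}\rfloor,\qquad M=\Big\lfloor\frac{N_p-K(d+1)}{n^2}\Big\rfloor,\qquad L^2=n^2(M-M^{2/3})\sim N_p .$$

Tile the plane with fundamental parallelograms of $(L/n)\Lambda$, called cells. Each has area $M-M^{2/3}$ and diameter $o(L)$. The cells fall into $n^2$ classes modulo $L\Lambda$. Using the remaining symbols, give each class its own $M$ sequences, called colors, with all $n^2M$ colors orthogonal.

Within a cell, process the RRHs in index order. Give each a color not used by its $M-1$ nearest predecessors in that cell, or by any predecessor if there are fewer. Call a cell *overloaded* if it holds more than $M$ RRHs. By the Chernoff bound, this has probability at most $\exp(-M^{1/3}/C)$. In any other cell, all colors are distinct.

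For each color, the UE observes the sum of the channels of that color. It assigns this sum to the member closest to $\hat u$, and sets the other estimates to zero.

**3) A second moment bound.** Call the member of a color closest to $u$ its *leader*. Let $r_*$ be the distance from $u$ to the nearest non-leader.

Suppose two RRHs of one color lie in $B(u,r)$. If they are in different cells, then $r\ge L/C$. Otherwise the later one has at least $M-1$ predecessors within $2r$, so $B(u,3r)$ contains at least $M$ RRHs. Thus $r_*\ge\min(L/C,\,r_{(M)}/3)$. Since $M\to\infty$, each fixed negative moment of $r_*$ is bounded.

If a color is assigned to its leader $j$, its total squared error is

$$e=\Big|\sum_{i\neq j}h_i\Big|^2+\sum_{i\ne j}|h_i|^2,$$

with both sums over that color. If it is assigned to another member, the error is at most $4(e+|h_j|^2)$. In that case $r_j+\Delta\ge r_*-\Delta$, so $r_j\ge r_*/2$ or $\Delta\ge r_*/4$. Therefore

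$$\|\mathbf h-\hat{\mathbf h}\|^2\le4\sum_{\rm colors}e+4\sum_{r_j\ge r_*/2}|h_j|^2+4\|\mathbf h\|^2\,\mathbb I(\Delta\ge r_*/4).\tag{9}$$

Given $\Phi$, the first two terms have root mean square at most

$$C\sum_{r_j\ge r_*/2}r_j^{-\alpha}\le C(1+r_*^{-\alpha})\sum_j\min(1,r_j^{-\alpha}).\tag{10}$$

The third term is at most $C(1+r_*^{-\alpha})\|\mathbf h\|^2\min(1,\Delta)^\alpha$. Together with (8), this gives $\mathbb E\|\mathbf h-\hat{\mathbf h}\|^4\le C$.

**4) The main term.** Let $\mathcal G$ be the event that $\Delta\le\sqrt L$ and that no cell meeting $B(u,L)$ is overloaded. By (8) and the Chernoff bound, $\mathbb P(\mathcal G^c)=o(N_p^{-\alpha})$. By part 3 and the Cauchy–Schwarz inequality, $\mathcal G^c$ contributes $o(\epsilon_p)$ to either metric.

The minimum distance of $\Lambda$ is $d_0=(2/\sqrt3)^{1/2}$. On $\mathcal G$, one has $r_*\ge(d_0/2-o(1))L$, and the last term of (9) vanishes. The left side of (10) then has mean $O(L^{2-\alpha})$ on this event, which proves the bound on $\mathsf{MSE}_{\rm tot}$.

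Since $\tau<\pi d_0^2/4$, on $\mathcal G$ one also has $\rho<r_*-2\Delta$. Every $j\in\mathcal S$ is therefore a leader and receives the sum of its color. Its error is the sum of the other channels of that color, all of which lie in other cells. Drop the condition on $\Delta$ and average over fading, so that these channels contribute their variances.

Consider the translate of the cell of $j$ by $L\omega$, $\omega\in\Lambda\setminus0$, and let $n_\omega$ be its number of RRHs. It contains at most $1+n_\omega\mathbb I(n_\omega>M)$ members of the color of $j$. Given $x_j$, this has mean $1+o(1)$, uniformly in $\omega$. Each such member is at distance $(1+o(1))\|L\omega+x_j-u\|$ from $u$. Hence

$$\mathbb E\big[\|\mathbf h_{\mathcal S}-\hat{\mathbf h}_{\mathcal S}\|^2\,\mathbb I(\mathcal G)\big]\le(1+o(1))\int_{\|v\|\le\rho}\sum_{\omega\ne0}\|L\omega-v\|^{-\alpha}dv=(\kappa_{\rm hex}(\tau)+o(1))\,s\,\epsilon_p .\qquad∎$$

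## Appendix B: Proof of Proposition 4

**1) Closed forms.** The support of $a$ has unit area, and $\sqrt a$ is uniformly distributed on $[0,1]$ over it. For $m\ge1$, $W(a,m)=0$. For $m<1$, the maximizing $\mu$ solves $\int\min(1,a/\mu)=m$, and then $W(a,m)=\int a(\mu-a)_+$. This gives

$$W(a,m)=\frac1{9m}-\frac15\quad(m\le\tfrac13),\qquad W\big(a,1-\tfrac{2x}3\big)=\frac{2x^5}{15}\quad(0\le x\le1).$$

Integrating against $m^{\beta-1}$ gives $U(\beta)$.

The Fourier transform of $(1-\|x\|^2)_+^2$, normalized to one at the origin, is $48J_3(k)/k^3$, where $J_3$ is the Bessel function. For $0<\beta<1$, Plancherel's formula gives

$$9V(\beta)=2^{2\beta-1}\,48^2\,\frac{\Gamma(\beta)}{\Gamma(1-\beta)}\int_0^\infty J_3(k)^2\,k^{-2\beta-5}dk .$$

By the Weber–Schafheitlin formula [16, §13.41], the integral equals

$$\frac{\Gamma(2\beta+5)\,\Gamma(1-\beta)}{2^{2\beta+5}\,\Gamma(\beta+3)^2\,\Gamma(\beta+6)} .$$

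Analytic continuation yields the stated formula for all $\beta>0$. The classical evaluation of the lattice sum is

$$\kappa_{\rm hex}=6\,\zeta(\beta)\,\mathcal L(\beta)\big(\sqrt3/(2\pi)\big)^\beta,\qquad\mathcal L(\beta)=\sum_{k\ge0}\big[(3k+1)^{-\beta}-(3k+2)^{-\beta}\big].$$

**2) Log-convexity of the gap.** Apply (2) with $b=a$ and $\ell(z)=a(z)/\sum_{\omega\in\Lambda}a(z+\sqrt m\,\omega)$, whose integral is at most $m$. This gives $\sum_{\omega\ne0}F(\sqrt m\,\omega)\ge W(a,m)$. Consequently,

$$G(\beta)\triangleq\kappa_{\rm hex}V(\beta)-U(\beta)=\int_0^\infty\Big[\sum_{\omega\neq0}F(\sqrt m\,\omega)-W(a,m)\Big]m^{\beta-1}dm$$

has a nonnegative integrand. Both $G$ and $U$ are therefore log-convex, and $\kappa_{\rm hex}/\kappa_{\rm lb}=1+G/U$.

**3) Endpoint values.** The closed forms give

$$U(2)=\tfrac{61}{1890},\quad U(3)=\tfrac{37}{5670},\quad U(4)=0.002060\ldots,\quad V(2)=\tfrac1{18},\quad V(3)=\tfrac1{20}.$$

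Also, $\kappa_{\rm hex}=\frac34\mathcal L(2)=0.585976\ldots$ at $\beta=2$, and $\kappa_{\rm hex}=\zeta(3)/9=0.133561\ldots$ at $\beta=3$. As $\delta=\beta-1\downarrow0$,

$$9U=\tfrac1\delta-\ln3-\tfrac7{15}+O(\delta),\qquad9V=1-\tfrac{73}{60}\delta+O(\delta^2),\qquad\kappa_{\rm hex}=\tfrac1\delta+C_0+O(\delta).$$

Here $C_0=\gamma_E+\mathcal L'(1)/\mathcal L(1)-\ln(2\pi/\sqrt3)=-0.34307\ldots$, where $\gamma_E$ is Euler's constant and $\mathcal L'(1)/\mathcal L(1)=\gamma_E+\ln2\pi+3\ln\frac{\Gamma(2/3)}{\Gamma(1/3)}$. These expansions prove the claim for $\alpha\downarrow2$. They also give $9G(1+)=C_0+\ln3-\frac34$. Thus

$$G(1+)\approx6.15\cdot10^{-4},\qquad G(2)\approx2.791\cdot10^{-4},\qquad G(3)\approx1.525\cdot10^{-4}.$$

**4) The uniform bound.** Let $k\in\{2,3\}$ and $k-1<\beta\le k$. Log-convex interpolation of $G$ and extrapolation of $U$ give

$$\frac{G(\beta)}{U(\beta)}\le\frac{G(k)}{U(k)}\left(\frac{G(k-1)\,U(k+1)}{G(k)\,U(k)}\right)^{k-\beta},$$

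where $G(1)$ means $G(1+)$. The bracket is below $0.45$ for $k=2$ and below $0.58$ for $k=3$. In both cases it is below $(k-1)/k$, so by convexity its $(k-\beta)$-th power is at most $\beta/k$.

Finally, $G(2)/U(2)<0.0087$ and $G(3)/U(3)<0.0234$. The inequality $(1+x)^{1/\beta}\le1+x/\beta$ gives the bounds $1.00435$ and $1.0078$. ∎

## Appendix C: Proof of Theorem 7

Take $\lambda=1$ and $\mathcal A=[0,\sqrt N]^2$. The distance from $u$ to the strongest RRH is tight in $N$. Indeed, the mean power from beyond distance $r$ is $O(r^{2-\alpha})$, while the reciprocal of the power of the nearest RRH is tight.

For the converse, it therefore suffices to show that $\mathbb P(\|\hat u-u\|\le r_0)\to0$ for every $r_0$ and every oracle-free position estimate $\hat u$. This can then be applied to each list entry. For achievability, it suffices to find $\hat u$ with $\|\hat u-u\|$ tight, and to list the $k$ RRHs nearest to $\hat u$.

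**1) Converse.** Fix $\Phi$, $\mathbf P\neq\mathbf 0$ and $\eta\in(0,1)$. Delete dependent rows, so that $\mathbf P$ has full row rank $m\le N_p$. The hypothesis gives $(m-1)(\alpha-2)\le2$. Given $u$, the observation has covariance

$$\mathbf H(u)=\sum_jr_j^{-\alpha}\mathbf p_j\mathbf p_j^H .$$

Its leverages $\ell_j(u)=r_j^{-\alpha}\mathbf p_j^H\mathbf H(u)^{-1}\mathbf p_j$ sum to $m$. Define $\mathbf H_\eta(u)$ by replacing $r_j$ with $\max(r_j,\eta)$. It equals $\mathbf H(u)$ outside a fraction $\pi\eta^2$ of $\mathcal A$.

Consider the partitions of $\mathcal A$ into squares of side $R=2^{-i}\sqrt N\ge N^{1/4}$, for $i\ge0$. Their number $n_N$ tends to infinity. For a square $\mathcal Q$, let $\mathbf S_{\mathcal Q}$ be the average of $\mathbf H_\eta$ over $\mathcal Q$. Then ${\rm tr}(\mathbf S_{\mathcal Q}^{-1}\mathbf H_\eta(u))$ has average $m$ over $\mathcal Q$.

Let $u\in\mathcal Q$. The coefficient of $\mathbf p_j\mathbf p_j^H$ in $\mathbf S_{\mathcal Q}$ is at most $(r_j/2)^{-\alpha}$ if $r_j>3R$, and it is always at most $C_\eta R^{-2}$. Hence

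$${\rm tr}(\mathbf H(u)^{-1}\mathbf S_{\mathcal Q})\le2^\alpha m+C_\eta R^{\alpha-2}\psi_R(u),\qquad\psi_R(u)\triangleq\sum_{r_j\le3R}\ell_j(u)\,(r_j/R)^\alpha .$$

Summing a geometric series gives $\sum_R\psi_R(u)\le Cm$. Choose a partition for which $\psi_R$ has average at most $Cm/n_N$ over $\mathcal A$. By Markov's inequality, all but a fraction $6\eta$ of the positions $u$ are *good*, in the sense that $\mathbf S_{\mathcal Q}^{-1/2}\mathbf H(u)\mathbf S_{\mathcal Q}^{-1/2}$ has all its eigenvalues in $[1/D,\,m/\eta]$, where

$$D=C_\eta(1+R^{\alpha-2}/n_N)\ge2 .$$

For a good $u$ with largest eigenvalue $e$, the density of $\mathbf z=\mathbf S_{\mathcal Q}^{-1/2}\mathbf y$ is at most

$$\frac{D^{m-1}}{e}\exp\Big(-\frac{\|\mathbf z\|^2}e\Big)\le D^{m-1}\min(D,\|\mathbf z\|^{-2})\exp\Big(-\frac{\eta\|\mathbf z\|^2}{2m}\Big).$$

The right side does not depend on $u$. Its integral $I$ over $\mathbb C^m$ is at most $C_\eta D^{m-1}$ if $m\ge2$, and at most $C_\eta\ln D$ if $m=1$.

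For each observation, the positions within $r_0$ of $\hat u$ have area at most $\pi r_0^2$. Integrating over the good positions in each square gives

$$\mathbb P(\|\hat u-u\|\le r_0)\le6\eta+\pi r_0^2\,I/R^2 .$$

Since $(m-1)(\alpha-2)\le2$, $R\to\infty$ and $n_N\to\infty$, the last term tends to zero uniformly in $\Phi$ and $\mathbf P$. Letting $\eta\to0$ proves the converse.

**2) Achievability.** Let $d=N_p-1$. The hypothesis allows a choice of $1/d<\theta<\theta'<\beta-1$. For $x\in\mathcal A$, let $\beta_k(x)\in\{0,1,\mathrm i,1+\mathrm i\}$ hold the $k$-th binary digits of the integer parts of its two coordinates. With $\mathbf e_0,\dots,\mathbf e_{d-1}$ the standard basis of $\mathbb C^d$, set

$$\mathbf f(x)=\sum_{k\ge0}2^{\theta k}\beta_k(x)\,\mathbf e_{k\bmod d},\qquad\mathbf p_j=(1,\mathbf f(x_j)).$$

If the highest digit in which $x$ and $x'$ differ is the $k$-th, then

$$\Big(1-\sum_{i\ge1}2^{-\theta di}\Big)2^{\theta k}\le\|\mathbf f(x)-\mathbf f(x')\|\le C2^{\theta k}.$$

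The factor on the left is positive because $\theta d>1$. It follows that

$$\|x-x'\|\le C\big(1+\|\mathbf f(x)-\mathbf f(x')\|^{1/\theta}\big).\tag{11}$$

By a union bound, with probability at least $1-C\eta$ the UE is at distance at least $\eta2^k/(k+1)^2$ from the grid lines of spacing $2^k$, for every $k\ge0$ with $2^k\le\sqrt N$. For such $u$, one has $\|\mathbf f(x)-\mathbf f(u)\|\le C_\eta\|x-u\|^{\theta'}$ for all $x\in\mathcal A$.

Dividing the last $d$ received symbols by the first gives

$$\mathbf f(u)+\frac{\sum_jh_j(\mathbf f(x_j)-\mathbf f(u))}{\sum_jh_j}.$$

Given the positions, the numerator has variance at most $C_\eta\sum_jr_j^{2\theta'-\alpha}$, which is tight because $\alpha-2\theta'>2$. The denominator is complex Gaussian with variance at least $r_{(1)}^{-\alpha}$, so its reciprocal is tight.

Choose $\hat u\in\mathcal A$ with $\mathbf f(\hat u)$ closest to the ratio. Since $\eta$ is arbitrary, $\|\mathbf f(\hat u)-\mathbf f(u)\|$ is tight. By (11), so is $\|\hat u-u\|$. ∎
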